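# A Short Proof of Root-n Normality for the MAVE Single Index Estimator without Under-smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xia, Härdle and Linton (2009) showed that the iterated MAVE estimator of a single index is asymptotically normal when the bandwidth has the order $n^{-1/5}$ that suits the link function. We give a short, self-contained proof of this theorem and of the geometric rate behind it. One iteration is written exactly in terms of local partial covariances, where smoothing errors enter only as products. We keep their moment conditions, use two derivatives instead of six, and allow any consistent initial value. We state the conditions that they leave implicit: a Lipschitz kernel and trimming function, nonsingular information, and a starting bandwidth of smaller order than the trimming level. Their one-step formula needs an extra remainder $o_P(n^{-1/2})$, and an example shows that their higher order expansion fails as stated.

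*Key words and phrases:* Asymptotic normality; Bandwidth; MAVE method; Partial covariance; Self-normalized sums.

## 1 Introduction

Let $(X_i,Y_i)$, $i\ge1$, be independent observations from the single index model

$$Y=g(\theta_0^\top X)+\varepsilon,\qquad E(\varepsilon|X)=0, \tag{1}$$

where $g$ is unknown and $\theta_0$ is a unit vector in $\mathbb R^p$, $p\ge2$. Classical estimators of $\theta_0$ use average derivatives (Härdle and Stoker, 1989) or semiparametric least squares (Ichimura, 1993). For least squares, Härdle, Hall and Ichimura (1993) found that $g$ need not be under-smoothed. The minimum average variance estimation (MAVE) method of Xia et al. (2002) replaces nonlinear optimization by two alternating linear regressions.

Xia (2006) obtained the limit distribution of MAVE. Xia, Härdle and Linton (2009), XHL hereafter, derived it from a geometric rate for the iteration. These two papers contain the proofs known to us. Related theory for other estimators is in Cui, Härdle and Zhu (2011), Andresen and Spokoiny (2015) and Xu et al. (2026).

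The proof in XHL has three costly parts. (1) *Expansions:* the local intercept and slope are expanded to second order in each kernel sum. (2) *Multiple sums:* substituting these expansions produces double and triple sums, which need a uniform martingale inequality. (3) *Coupling:* the current error must remain of smaller order than the squared bandwidth.

We avoid all three. (i) The update is an average of local partial covariances of $X$ and $Y$, so bilinearity replaces the expansions. (ii) For fixed $\theta$, we condition on the indices or on the design. Every noise term is then a single weighted sum or a product of two such sums, and one elementary inequality bounds them all. (iii) We centre $X$ and $Y$ at their regressions on the *current* index, so no relation between error and bandwidth is needed.

The tools are known. Partialling out goes back to Frisch and Waugh (1933). Its use to make nonparametric errors multiply is due to Robinson (1988); see also Chernozhukov et al. (2018). Conditioning on the indices is common in this literature and appears, for instance, in Xu et al. (2026). Our bound on column sums of weights is in the spirit of Stone (1977). The exponential inequality comes from the theory of self-normalized sums (Wang and Jing, 1999; de la Peña, Lai and Shao, 2009), and the discretization of $\theta$ is the standard one, also used by XHL.

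Section 2 describes the method and Section 3 states the results. Sections 4 and 5 contain the whole proof of the main theorem. Section 6, which that proof does not use, gives the counterexample to the higher order expansion.

## 2 The MAVE method

Fix a unit vector $\theta$, a bandwidth $b$, a kernel $K$ and a trimming function $\rho_n$. Put $u_i=\theta^\top X_i$, $X_{ij}=X_i-X_j$, $t_{ij}=(u_i-u_j)/b$ and

$$\hat f_j=\frac1{nb}\sum_iK(t_{ij}),\qquad w_{ij}=\frac{K(t_{ij})}{nb\hat f_j},\qquad \rho_j=\rho_n(\hat f_j).$$

**Step 1:** For each $j$ with $\rho_j\ne0$, let $(a_j,d_j)$ minimize $\sum_iw_{ij}(Y_i-a-d\,\theta^\top X_{ij})^2$.

**Step 2:** Let $\tilde\theta$ minimize $\sum_{i,j}\rho_jw_{ij}(Y_i-a_j-d_j\vartheta^\top X_{ij})^2$ over $\vartheta\in\mathbb R^p$.

**Step 3:** Put $T_b(\theta)=\tilde\theta/|\tilde\theta|$.

From initial values $\theta_1$ and $h_1$, the algorithm computes $\theta_{\tau+1}=T_{h_\tau}(\theta_\tau)$ and $h_{\tau+1}=\max(h,h_\tau/\sqrt2)$, where $h$ is the final bandwidth.

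For an array $A_{ij}$, define the local and overall means

$$M_jA=\sum_iw_{ij}A_{ij},\qquad MA=n^{-1}\sum_j\rho_jM_jA .$$

A sequence written without a subscript inside $M_j$ carries the index $i$. Let $\sigma_j^2=M_j(t-M_jt)^2$ and $e_{ij}=(t_{ij}-M_jt)/\sigma_j$. Then $1$ and $e$ are orthonormal under $M_j$. The slope in Step 1, and the local linear residual of any sequence $Z$, are therefore

$$d_j=\frac{M_j(eY)}{b\sigma_j},\qquad Z^\perp_{ij}=Z_i-M_jZ-e_{ij}M_j(eZ). \tag{2}$$

Orthogonality gives $M_j(ZV^\perp)=M_j(Z^\perp V^\perp)=M_j(Z^\perp V)$. Since $Y_i-a_j-d_j\theta^\top X_{ij}=Y^\perp_{ij}$, the normal equations of Step 2 read

$$D(\tilde\theta-\theta)=S,\qquad D=M(d_j^2X_{ij}X_{ij}^\top),\qquad S=M(d_jX^\perp_{ij}Y_i). \tag{3}$$

Moreover $\theta^\top S=0$, because $u^\perp=0$.

## 3 Main Results

Let $f_\theta$ be the density of $\theta^\top X$, and let $g_\theta(v)=E(Y|\theta^\top X=v)$ and $\mu_\theta(v)=E(X|\theta^\top X=v)$, so that $g_{\theta_0}=g$. Write $f=f_{\theta_0}$, $z=\theta_0^\top X$, $\xi^0=X-\mu_{\theta_0}(z)$ and

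$$W=E\{g'(z)^2\xi^0\xi^{0\top}\}.$$

The bounds below are uniform over a fixed neighbourhood of $\theta_0$ in the unit sphere.

**(A1) [Initial estimator]** $\theta_1\to\theta_0$ in probability. It may depend on the sample.

**(A2) [Design]** $f_\theta$ is Lipschitz, $\sup_v|f_\theta(v)-f(v)|\le C|\theta-\theta_0|$, $E|X|^6<\infty$ and $E|Y|^3<\infty$. The matrix $W$ has rank $p-1$.

**(A3) [Link function]** $g_\theta$ and $\mu_\theta$ have versions on $\mathbb R$ with bounded first and second derivatives, and $\mathrm{Var}(X|\theta^\top X)$ is bounded.

**(A4) [Kernel function]** $K$ is a symmetric Lipschitz density with all moments finite, scaled so that $\int t^2K(t)dt=1$.

**(A5) [Bandwidth and trimming]** For some $c_0>0$ and $0<\varsigma\le1/20$, the function $\rho_n$ takes values in $[0,1]$, vanishes below $c_0n^{-\varsigma}$, equals one above $2c_0n^{-\varsigma}$, and has Lipschitz constant $O(n^{2\varsigma})$. The bandwidths are nonrandom, $h\propto n^{-\beta}$ with $1/8<\beta\le11/50$, and $h\le h_1=o(n^{-\varsigma})$.

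The range of $\beta$ contains the neighbourhood of $1/5$ in (C5) of XHL, for any $\epsilon\le1/50$. The other requirements follow from their (C1)–(C5), apart from four that they leave implicit.

- They invert $W$ on the orthogonal complement of the index in their Lemma 5.3.
- They need a Lipschitz kernel for condition (III) of their Lemma 6.1.
- Their trimming function (4) has the stated range and Lipschitz constant.
- They do not specify $h_1$. Their Theorem 3.1 assumes an error $o(h_\tau^2)$ and returns a remainder $O(n^{2\varsigma}h_\tau^4)$, so it can be iterated only if $h_1=o(n^{-\varsigma})$.

Let $W^+$ be the Moore–Penrose inverse of $W$. Put $\rho_i^0=\rho_n\{f(z_i)\}$ and

$$L_n=n^{-1}\sum_i\rho_i^0g'(z_i)\xi_i^0\varepsilon_i .$$

**Theorem 3.1 (Speed of algorithm)** *Assume (A2)–(A5) and let $\alpha_n\to0$. Almost surely, uniformly over unit vectors with $|\theta-\theta_0|\le\alpha_n$ and over $b\in\{h_1,h_2,\dots\}$,*

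$$T_b(\theta)-\theta_0=\tfrac12(\theta-\theta_0)+\tfrac12W^+L_n+o\big(|\theta-\theta_0|+|L_n|+n^{-1/2}\big)+O(b^4).$$

Up to the sign of the score, this is Theorem 3.1 of XHL with an additional remainder $o_P(n^{-1/2})$. Such a remainder appears in their proof, though not in their statement, and Section 6 shows that it cannot be dropped. The main theorem, their Theorem 3.2, holds with its conclusion unchanged.

**Theorem 3.2 (Limit distribution)** *Assume (A1)–(A5). Let $\hat\theta$ be any iterate $\theta_\tau$ with $\tau\ge2\log n$, where $\tau$ may be random, or any limit point of the iterates. Then*

$$\sqrt n(\hat\theta-\theta_0)\xrightarrow{\mathcal L}N(0,\Sigma_0),\qquad \Sigma_0=W^+E\{g'(z)^2\xi^0\xi^{0\top}\varepsilon^2\}W^+ .$$

For normal errors independent of $X$, $\Sigma_0$ is the semiparametric information bound; see Carroll et al. (1997).

Theorem 3.3 of XHL goes further. For $h=n^{-1/5}$ it asserts that $\hat\theta-\theta_0$ is within $O(n^{-9/10}\sqrt{\log n})$ of a statistic of the form

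$$A_n=a_{n0}+\sum_ia_{ni}\varepsilon_i,\qquad a_{n0},\dots,a_{nn}\text{ functions of }X_1,\dots,X_n. \tag{4}$$

This is false, whatever the coefficients.

**Theorem 3.3 (Higher order term)** *Let $p=2$, $\theta_0=(1,0)^\top$ and $g(v)=v$. Let $X$ have density proportional to $(1-|x|^2)_+^6$, and let $\varepsilon\sim N(0,1)$ be independent of $X$. Take $K(t)\propto(5-t^2)_+$, $h_1=h=n^{-1/5}$, $\rho_n$ as in (A5) with $\varsigma$ sufficiently small, and $|\theta_1-\theta_0|\le\alpha_n\to0$. Let $\hat\theta$ be an iterate with $\tau\ge4\log n$ or a limit point. There is $c>0$ such that every statistic (4) satisfies*

$$\liminf_{n\to\infty}P\big(|\hat\theta-\theta_0-A_n|\ge cn^{-7/10}\big)>0 .$$

The missing term is a quadratic form in the errors, of order $n^{-1}h^{-3/2}$. Terms of this kind are familiar from average derivatives (Härdle and Tsybakov, 1993; Powell and Stoker, 1996). In XHL it is lost through a dropped factor $h^{-1}$ in the derivation of their (32). Their formula for the optimal index bandwidth rests on the expansion, and we do not derive a general replacement.

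## 4 Proof of Theorems

Write $\delta=\theta-\theta_0$ and

$$X_i=\mu_\theta(u_i)+\xi_i,\qquad Y_i=g_\theta(u_i)+\eta_i,\qquad \eta_i=r_i+\varepsilon_i,\qquad r_i=g(z_i)-g_\theta(u_i).$$

Given $u_1,\dots,u_n$, the pairs $(\xi_i,r_i)$ are independent and centred, and all weights are fixed. Given $X_1,\dots,X_n$, the same is true of the $\varepsilon_i$.

Put $G_i=1+|X_i|$ and $B_i=G_i+|\varepsilon_i|+E(\varepsilon_i^2|X_i)^{1/2}$. By (A2), Hölder's inequality and the strong law,

$$n^{-1}\sum_i\big(G_i^6+B_i^3+G_i^2B_i^2\big)=O(1). \tag{5}$$

Let $\kappa^2=n^\varsigma\log n/(nb)$ and $\lambda^2=n^{-11/20}\log n$. Since $\varsigma\le1/20$ and $b\ge cn^{-11/50}$,

$$\lambda/b=o(n^{-\varsigma}),\qquad \lambda^2+\kappa^2/b=o(n^{-1/2}). \tag{6}$$

Call $j$ *retained* if $\hat f_j\ge c_0n^{-\varsigma}/2$. Local means $M_j$ are used only for retained $j$. We write $\|y_j\|^2=n^{-1}\sum_j\rho_j|y_j|^2$ and $\gamma_i=\sum_j\rho_jw_{ij}$.

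All $O$ and $o$ terms hold almost surely and uniformly in $i$, $j$, $b$ and $\theta$. In Lemmas 4.1–4.4, $\theta$ ranges over a nonrandom net of the unit vectors with $|\delta|\le\alpha_n$. The net contains $\theta_0$, has mesh $n^{-A}$ for a large constant $A$, and has polynomially many points. There are $O(\log n)$ values of $b$. Hence, by the Borel–Cantelli lemma, a bound that fails with probability $2e^{-x^2/2}$ or $4e^{-x^2/2}$ in each case holds eventually in all cases when $x=C\sqrt{\log n}$ with $C$ large.

**Lemma 4.1 (Weights)** *(a) We have $\hat f_i=f_\theta(u_i)+O(b)$ for all $i$. For retained $j$,*

$$M_jt=O(n^\varsigma b),\quad M_jt^2=1+o(1),\quad M_jt^4=O(1),\quad w_{ij}(1+t_{ij}^4)=O\{n^\varsigma/(nb)\}.$$

*(b) We have $\sum_j\rho_jw_{ij}(1+|t_{ij}|)=O(1)$ and $\gamma_i=\rho_i+O(n^{2\varsigma}b)$. For fixed $R$, $\gamma_i=1+o(1)$ whenever $\hat f_i\ge1/R$.*

**Lemma 4.2 (Summations)** *Let $Z$ be $\varepsilon$, $\xi$ or $r$.*

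*(a) Let the $c_i$ be functions of $u_1,\dots,u_n$ or, if $Z=\varepsilon$, of $X_1,\dots,X_n$. Simultaneously for polynomially many such sequences,*

$$\Big|\sum_ic_iZ_i\Big|^2=O\Big(\log n\sum_i|c_i|^2B_i^2\Big).$$

*(b) If the $A_{ij}=O(1+t_{ij}^2)$ are functions of $u_1,\dots,u_n$, then $M_j(AZ)=O(\lambda)$ and $\|M_j(AZ)\|=O(\kappa)$. Also $\|M_j(\xi\varepsilon)\|=O(\kappa)$.*

**Lemma 4.3 (Link function)** *We have $d_j=g_\theta'(u_j)+o(n^{-\varsigma})$, $\|d_j-g'_\theta(u_j)\|=O(b+\kappa/b)$ and*

$$M_j(X^\perp Y)=M_j(\xi\eta)+O(b^4+\lambda^2).$$

**Lemma 4.4 (Change of index)** *Let $\omega_i=|g_\theta'(u_i)-g'(z_i)|+|\xi_i-\xi_i^0|/G_i$.*

*(a) $n^{-1}\sum_iG_i^2\big(|\gamma_i-1|+|\rho_i-1|+\omega_i\big)=o(1)$.*

*(b) If $|\delta|\le n^{-2/5}$ and $b\le n^{-1/9}$, then $|\gamma_i-\rho_i^0|+\rho_i^0\omega_i=O(n^{-1/90})$.*

The next two lemmas hold for every unit vector with $|\delta|\le\alpha_n$.

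**Lemma 4.5 (Denominator)** *$D=2W+o(1)$, $D\theta=O(b^2)$ and $\theta^\top D\theta=b^2\{Eg'(z)^2+o(1)\}$.*

**Lemma 4.6 (Numerator)** *$S=-W\delta+L_n+o(|\delta|+n^{-1/2})+O(b^4)$.*

**Proof of Theorem 3.1** Let $\Pi=I-\theta\theta^\top$. Suppose $D\Delta=V$ with $\theta^\top V=0$, and write $\Delta=a\theta+\Pi\Delta$. Then $0=a\,\theta^\top D\theta+(D\theta)^\top\Pi\Delta$. As $W\ne0$ implies $Eg'(z)^2>0$, Lemma 4.5 gives $a=O(|\Pi\Delta|)$. Consequently

$$V=aD\theta+D\Pi\Delta=\{2W+o(1)\}\Pi\Delta .$$

Since $W\theta_0=0$ and $W$ has rank $p-1$, we have $W^+W=I-\theta_0\theta_0^\top=\Pi+o(1)$. Thus $\Pi\Delta=\{\frac12W^++o(1)\}V$. The case $V=0$ shows that $D$ is invertible.

Now take $V=S$. Lemma 4.2(a) and (5) give $L_n=O(\sqrt{\log n/n})$, so $S=o(1)$ by Lemma 4.6. Normalizing $\tilde\theta=(1+a)\theta+\Pi\Delta$ yields

$$T_b(\theta)-\theta=\Pi\Delta+O(|\Delta|^2)=\{\tfrac12W^++o(1)\}S. \tag{7}$$

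Insert Lemma 4.6, and note that $W^+W\delta=\delta+O(|\delta|^2)$ because $\theta_0^\top\delta=-|\delta|^2/2$. ■

**Proof of Theorem 3.2** Choose $\alpha_n\to0$ so slowly that $P(|\theta_1-\theta_0|\le\alpha_n)\to1$ and $h_1^4+\sqrt{\log n/n}=o(\alpha_n)$. By Theorem 3.1, for large $n$ each $T_{h_\tau}$ maps the set $|\theta-\theta_0|\le\alpha_n$ into itself. When $\theta_1$ lies in this set, $y_\tau=\theta_\tau-\theta_0-W^+L_n$ therefore satisfies

$$|y_{\tau+1}|\le\tfrac23|y_\tau|+o(|L_n|+n^{-1/2})+O(h_\tau^4).$$

We have $h_\tau^4\le h^4+4^{1-\tau}$ and $h^4=o(n^{-1/2})$. Summing the recursion gives

$$|y_\tau|\le C(2/3)^\tau+o(|L_n|+n^{-1/2}), \tag{8}$$

and $(2/3)^\tau\le n^{-4/5}$ for $\tau\ge2\log n$.

Finally, $\sqrt nL_n$ differs from $n^{-1/2}\sum_ig'(z_i)\xi_i^0\varepsilon_i$ by a term with mean square $E\{(1-\rho_1^0)^2g'(z_1)^2|\xi_1^0|^2\varepsilon_1^2\}$. This tends to zero by dominated convergence, since $f(z_1)>0$ almost surely. The central limit theorem completes the proof. ■

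## 5 Proofs of the Lemmas

We use Hoeffding's (1963) inequality: if the $V_i$ are independent and $|V_i|\le c_i$, then

$$P\Big\{\Big|\sum(V_i-EV_i)\Big|>x\Big(\sum c_i^2\Big)^{1/2}\Big\}\le2e^{-x^2/2}.$$

We also need some simple bounds on $\xi$ and $r$. Since $\mu_\theta$ is Lipschitz and $E\mu_\theta(u)=EX$, we have $|\xi_i|\le CG_i$. Put $\bar z=u-\delta^\top\mu_\theta(u)$, so that $z=\bar z-\delta^\top\xi$ and

$$g(z)=g(\bar z)-g'(\bar z)\delta^\top\xi+O(|\delta|^2|\xi|^2).$$

Taking expectations given $u$ shows that $g_\theta(u)=g(\bar z)+O(|\delta|^2)$. Hence

$$|r_i|\le C(1+|\xi_i|),\qquad r_i=-g'(z_i)\xi_i^\top\delta+O(|\delta|^2G_i^2). \tag{9}$$

**Proof of Lemma 4.1** The function $K(t)(1+t^4)$ is bounded. Indeed, if $K(t)=y$ with $t\ge0$, then $K\ge y/2$ on an interval $[t,t+cy]$, so $y^2(1+t^8)\le C\int(1+s^8)K(s)ds$.

Condition on $u_j$ and apply Hoeffding's inequality. Since $f_\theta$ is Lipschitz and $b^{-1}\sqrt{\log n/n}=O(b)$,

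$$\frac1{nb}\sum_iK(t_{ij})t_{ij}^k=f_\theta(u_j)\int t^kK(t)dt+O(b),\qquad k=0,1,2,4, \tag{10}$$

for all $j$. Dividing by $\hat f_j$ proves (a).

For (b), let $F_i=\max(\hat f_i,c_0n^{-\varsigma})$. By (a), $|\hat f_i-\hat f_j|\le Cb(1+|t_{ij}|)$. Also $\hat f_j=F_j$ when $\rho_j\neq0$. As $K$ is symmetric,

$$\rho_jw_{ij}=\rho_j\frac{K(t_{ji})}{nbF_i}\big\{1+O\big(n^\varsigma b(1+|t_{ij}|)\big)\big\}.$$

By (10), $\sum_jK(t_{ji})(1+t_{ij}^2)=O(nbF_i)$, which gives the first claim.

Next, $|\rho_j-\rho_i|\le\Lambda|\hat f_j-\hat f_i|$ with $\Lambda=O(n^{2\varsigma})$. If $\hat f_i\ge1/R$, we may take $\Lambda=2R$ for large $n$. Summing the last display over $j$ gives

$$\gamma_i=\rho_i\hat f_i/F_i+O\{(n^\varsigma+\Lambda)b\},$$

and $\rho_i\hat f_i/F_i=\rho_i$. ■

**Proof of Lemma 4.2** Let $V=(V_1,\dots,V_n)$ have independent centred coordinates, and put $s^2=E|V|^2$. We claim that for $x\ge1$,

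$$P\Big\{\Big|\sum V_i\Big|>x(|V|+4s)\Big\}\le4e^{-x^2/2}. \tag{11}$$

By Markov's inequality, an independent copy $V'$ satisfies both $|\sum V_i'|\le2s$ and $|V'|\le2s$ with probability at least $1/2$. Together with the event in (11), this forces $|\sum(V_i-V_i')|>x|V-V'|$. The differences are symmetric, so Hoeffding's inequality, given their absolute values, bounds the probability of the last event by $2e^{-x^2/2}$. This proves (11).

By (A3) and (9), both $|Z_i|$ and its conditional standard deviation are at most $CB_i$. Applying (11) conditionally to each coordinate of $c_iZ_i$ proves (a).

For (b), put $\bar w=n^\varsigma/(nb)$, which is $O(n^{-73/100})$. By (a), $|M_j(AZ)|^2=O(\log n\sum_iw_{ij}^2|A_{ij}|^2B_i^2)$. We bound this sum in two ways, using Lemma 4.1(a). First, by Hölder's inequality it is at most

$$\Big(\sum_iw_{ij}^6|A_{ij}|^6\Big)^{1/3}\Big(\sum_iB_i^3\Big)^{2/3}=O(\bar w^{5/3}n^{2/3})=O(n^{-11/20}).$$

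Second, it is $O(\bar wM_jB^2)$, and $MB^2=n^{-1}\sum_i\gamma_iB_i^2=O(1)$. For $M_j(\xi\varepsilon)$, use the second bound with coefficients $w_{ij}\xi_i$ and with $G_iB_i$ in place of $B_i$. ■

**Proof of Lemma 4.3** By Lemma 4.1(a), $\sigma_j=1+o(1)$ and $e_{ij}=O(1+|t_{ij}|)$. Taylor's theorem gives

$$g_\theta(u_i)=g_\theta(u_j)+g_\theta'(u_j)bt_{ij}+O(b^2t_{ij}^2).$$

By (2), $d_j=g_\theta'(u_j)+O(b)+M_j(e\eta)/(b\sigma_j)$. The claims about $d_j$ follow from Lemma 4.2(b) and (6).

Local residuals annihilate the linear part of the Taylor expansion. So the residuals $g^\perp$ and $\mu^\perp$ of $g_\theta(u)$ and $\mu_\theta(u)$ are $O\{b^2(1+t_{ij}^2)\}$, and they depend only on $u_1,\dots,u_n$. By bilinearity and (2),

$$M_j(X^\perp Y)=M_j(\xi\eta)+M_j(\mu^\perp g^\perp)+M_j(\mu^\perp\eta)+M_j(\xi g^\perp)-M_j\xi\,M_j\eta-M_j(e\xi)M_j(e\eta).$$

By Lemmas 4.1(a) and 4.2(b), the last five terms have orders $b^4$, $b^2\lambda$, $b^2\lambda$, $\lambda^2$ and $\lambda^2$. ■

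**Proof of Lemma 4.4** Let $V$ be $Y$ or a coordinate of $X$. Let $m_\theta$ be its regression on $u=\theta^\top X$, and put $\psi=m_\theta-m_{\theta_0}$. Regressions are best predictors and these ones are Lipschitz, so in $L^2(P)$,

$$\|V-m_{\theta_0}(u)\|_2\le\|V-m_{\theta_0}(z)\|_2+C|\delta|\le\|V-m_\theta(z)\|_2+C|\delta|\le\|V-m_\theta(u)\|_2+2C|\delta|.$$

By Pythagoras' theorem, $\int\psi^2f_\theta=O(|\delta|)$.

Let $a=|\delta|^{1/6}$. If $f_\theta(v)\ge Ca$ with $C$ large, then $f_\theta\ge a$ on $[v,v+a]$, so the root mean square of $\psi$ on this interval is $O(a^2)$. There $\psi$ is within $O(a^2)$ of its tangent at $v$. Hence $\psi(v)=O(a^2)$ and $\psi'(v)=O(a)$. Since $|u_i-z_i|\le|\delta|G_i$, we obtain

$$\omega_i=O(a+|\delta|G_i)\quad\text{if }f_\theta(u_i)\ge Ca,\qquad f_\theta(u_i)=f(z_i)+O(|\delta|G_i)\quad\text{for all }i. \tag{12}$$

In (a), every summand is $O(G_i^2)$. For fixed $R$, (12) and Lemma 4.1 show that the summands with $G_i\le R$ and $f(z_i)\ge1/R$ tend to zero uniformly. By the strong law, the others contribute at most

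$$CE\big[G_1^2\,1\{G_1>R\text{ or }f(z_1)<1/R\}\big]+o(1).$$

Let $R\to\infty$.

In (b), we have $a\le n^{-1/15}=o(n^{-\varsigma})$, and $|\delta|G_i=O(n^{-7/30})$ by (5). Thus $\hat f_i=f(z_i)+O(n^{-1/9})$, and Lemma 4.1(b) gives $\gamma_i-\rho_i^0=O(n^{2\varsigma-1/9})=O(n^{-1/90})$. If $\rho_i^0\ne0$, then $f_\theta(u_i)\ge c_0n^{-\varsigma}/2$, and (12) gives $\omega_i=O(n^{-1/15})$. ■

It suffices to prove the last two lemmas on the net. Indeed, $D$ and $S$ are formed from $\theta$ and data of size $O(n)$ by a fixed number of sums, products, applications of $K$ and $\rho_n$, and divisions by $b$, $\hat f_j$ and $\sigma_j$. If $\rho_j\ne0$ near a net point, then $j$ is retained at that point, so these divisors exceed $n^{-1}$. Near net points, $D$ and $S$ are therefore Lipschitz in $\theta$ with a constant that is a fixed power of $n$. For large $A$, they differ by $O(n^{-1})$ from their values at the nearest net point.

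In both proofs we use that, by Lemma 4.3, $d_j$ is bounded and

$$d_j=g_\theta'(u_i)+o(1+|t_{ij}|). \tag{13}$$

**Proof of Lemma 4.5** We have $X_{ij}=\xi_i-\xi_j+O(b|t_{ij}|)$ and $M_j\xi=O(\lambda)$. By (13) and Lemma 4.1,

$$D=M\{d_j^2(\xi_i\xi_i^\top+\xi_j\xi_j^\top)\}+o(1)=n^{-1}\sum_i(\gamma_i+\rho_i)g_\theta'(u_i)^2\xi_i\xi_i^\top+o(1).$$

This tends to $2W$ by Lemma 4.4(a) and the strong law. In the same way, $\theta^\top D\theta/b^2=n^{-1}\sum_j\rho_jd_j^2M_jt^2\to Eg'(z)^2$.

Finally, since $M_j(t\xi)=O(\lambda)=O(b)$,

$$D\theta/b=M(d_j^2t_{ij}X_{ij})=-n^{-1}\sum_j\rho_jd_j^2(M_jt)\xi_j+O(b).$$

Replacing $d_j$ by $g_\theta'(u_j)$ costs $o(n^{-\varsigma})O(n^\varsigma b)=o(b)$. The coefficients of the $\xi_j$ then depend only on $u_1,\dots,u_n$. By Lemma 4.2(a), the average is $O(\sqrt{\log n/n})=O(b)$. ■

**Proof of Lemma 4.6** By (3), (6) and Lemma 4.3,

$$S=M(d_j\xi_ir_i)+M(d_j\xi_i\varepsilon_i)+O(b^4)+o(n^{-1/2}).$$

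By (9), (13) and Lemmas 4.1(b) and 4.4(a), the first term is

$$-n^{-1}\sum_i\gamma_ig_\theta'(u_i)g'(z_i)\xi_i\xi_i^\top\delta+o(|\delta|)=-W\delta+o(|\delta|).$$

In the second term, replace $d_j$ by $g_\theta'(u_j)$. By the Cauchy–Schwarz inequality and (6), the error is at most

$$\|d_j-g'_\theta(u_j)\|\,\|M_j(\xi\varepsilon)\|=O(b\kappa)+o(n^{-1/2}).$$

What remains is $n^{-1}\sum_i\ell_i\varepsilon_i$, where

$$\ell_i=\xi_i\sum_j\rho_jw_{ij}g_\theta'(u_j)=\{\gamma_ig_\theta'(u_i)+O(b)\}\xi_i$$

depends only on $X_1,\dots,X_n$.

Put $\nu=n^{-1/90}$ if $|\delta|\le n^{-2/5}$ and $b\le n^{-1/9}$, and $\nu=1$ otherwise. Then $\ell_i-\rho_i^0g'(z_i)\xi_i^0=O(\nu G_i)$, by Lemma 4.4(b) in the first case and trivially in the second. Also $b\kappa=O(\nu\sqrt{\log n/n})$. Lemma 4.2(a) and (5) now give

$$M(d_j\xi_i\varepsilon_i)=L_n+O(\nu\sqrt{\log n/n})+o(n^{-1/2}).$$

The middle term is $o(n^{-1/2})$ in the first case and $o(|\delta|+b^4)$ in the second. ■

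## 6 The Higher Order Term

The design in Theorem 3.3 is spherically symmetric. Hence $f_\theta(v)=f(v)\propto(1-v^2)_+^{13/2}$, the functions $g_\theta$ and $\mu_\theta$ are linear, and $E(XX^\top|\theta^\top X=v)$ is quadratic on $[-1,1]$. So (A2)–(A5) hold, as do (C2)–(C5) of XHL. Write $\tilde O(a)$ for $O(n^{C\varsigma}a)$ with $C$ an absolute constant. This notation absorbs logarithms.

**Proof of Theorem 3.3** Let $\theta=(\cos\phi,\sin\phi)^\top$, $\theta_*=(-\sin\phi,\cos\phi)^\top$ and $x_i=\theta_*^\top X_i$. By (8), the angles $\phi_\tau$ of the iterates satisfy $|\phi_\tau|\le n^{-1/2}\log n$ for $\tau\ge2\log n$. We restrict $\phi$ to this range. As before, bounds are proved on the net and extended by continuity.

*Step 1: the numerator.* Put $\pi_{ij}=\rho_jw_{ij}x^\perp_{ij}$ and $q_{ij}=w_{ij}e_{ij}/(h\sigma_j)$. Write $\pi_j(Z)=\sum_i\pi_{ij}Z_i$, and define $q_j(Z)$ likewise. Since $Y=u\cos\phi-x\sin\phi+\varepsilon$, we have exactly $S=s(\phi)\theta_*$, where

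$$s(\phi)=n^{-1}\sum_j\{\cos\phi+q_j(\varepsilon)-q_j(x)\sin\phi\}\{\pi_j(\varepsilon)-\pi_j(x)\sin\phi\}. \tag{14}$$

The entries $\pi_{ij}$ and $q_{ij}$ vanish unless $|z_i-z_j|\le3h$. By Hoeffding's inequality, this leaves $O(nh)$ entries in each row and column. In particular, $\hat f_j$ is within $O(|\phi|/h)$ of its value at $\phi=0$. We may therefore keep only those $j$ for which that value is at least $3c_0n^{-\varsigma}/4$, and they are retained for all $\phi$ in the range.

For these $j$, $\pi_{ij}=\tilde O\{1/(nh)\}$ and $q_{ij}=\tilde O\{1/(nh^2)\}$. The functions $K$ and $\rho_n$ are Lipschitz, and each $t_{ij}$ moves by $O(|\phi|/h)$. So replacing $\phi$ by $0$ changes each entry by at most its bound times $\tilde O(|\phi|/h)$.

The averages of $q_j(x)\pi_j(\varepsilon)$ and $q_j(\varepsilon)\pi_j(x)$ are linear in $\varepsilon$ with coefficients $\tilde O\{1/(nh)\}$. By Lemma 4.2(a) they are $\tilde O(n^{-1/2}/h)$. Also $q_j(x)\pi_j(x)=\tilde O(1/h)$. These three terms contribute $\tilde O\{1/(nh)\}$ to (14), which leaves

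$$s(\phi)=L+Q-H\phi+\tilde O(n^{-4/5}), \tag{15}$$

$$L=n^{-1}\sum_j\pi_j(\varepsilon),\qquad Q=n^{-1}\sum_jq_j(\varepsilon)\pi_j(\varepsilon),\qquad H=n^{-1}\sum_j\pi_j(x).$$

Apply Lemma 4.2(a) to the entries and to their increments. Replacing $\phi$ by $0$ in the entries changes $L$, $Q$ and $H$ by $\tilde O(|\phi|/h)$ times $n^{-1/2}$, $n^{-1}h^{-2}$ and $1$, respectively. Thus (15) holds with $L$, $Q$ and $H$ evaluated at $\phi=0$, as they are from now on.

*Step 2: the iterates.* By (2) and Lemmas 4.2(b) and 4.4(a), $H\to Ex_1^2$, the nonzero eigenvalue of $W$. Put $\phi^*=(L+Q)/H$. Then (7) and (15) give

$$\phi_{\tau+1}-\phi^*=\{\tfrac12+o(1)\}(\phi_\tau-\phi^*)+\tilde O(n^{-4/5}).$$

Hence the second coordinate of $\hat\theta-\theta_0$ equals $\phi^*+\tilde O(n^{-4/5})$.

*Step 3: the size of $Q$.* Suppose $i\ne k$ and $|z_i|,|z_k|\le1/2$. For the $j$ that contribute to $\sum_j\pi_{ij}q_{kj}$, we have

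$$\rho_j=1,\qquad \hat f_j=f(z_i)+o(1),\qquad x_{ij}^\perp=x_i+o(1),\qquad e_{kj}/\sigma_j=t_{kj}+o(1).$$

Hoeffding's inequality, given $z_i$ and $z_k$, yields

$$\frac1{nh}\sum_jK(t_{ij})K(t_{kj})t_{kj}=f(z_i)\Gamma(t_{ki})+o(1),$$

where $\Gamma(a)=\int K(t)K(t+a)(t+a)dt=\frac a2(K*K)(a)$ is odd. So the coefficient of $\varepsilon_i\varepsilon_k$ in $Q$ is

$$n^{-1}\sum_j(\pi_{ij}q_{kj}+\pi_{kj}q_{ij})=\frac{(x_i-x_k)\Gamma(t_{ki})+o(1)}{n^2h^2f(z_i)} .$$

By Hoeffding's inequality again, at least $cn^2h$ such pairs have $x_i\ge1/4$, $x_k\le-1/4$ and $1/2\le t_{ki}\le1$. Their coefficients are at least $c/(nh)^2$.

*Step 4: conclusion.* Let $U$ be $\phi^*$ minus the second coordinate of $A_n$. Condition on the design. Then $U$ is a polynomial of degree two in independent standard normal variables, with quadratic part $Q/H$. The products $\varepsilon_i\varepsilon_k$, $i<k$, are orthonormal and orthogonal to all other monomials in $U$. Therefore

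$$EU^2\ge cn^2h(nh)^{-4}=cn^{-7/5}.$$

Every such polynomial satisfies $EU^4\le81(EU^2)^2$ (Janson, 1997, Chapter 5). By the Paley–Zygmund inequality,

$$P(U^2\ge\tfrac12EU^2)\ge\frac{(EU^2)^2}{4EU^4}\ge\frac1{324}.$$

For small $\varsigma$, the remainder $\tilde O(n^{-4/5})$ in Step 2 is $o(n^{-7/10})$, and the theorem follows. ■

The same example shows why the one-step formula of XHL needs a further remainder. At $\theta=\theta_0$, the observations with $f(z_i)<c_0n^{-\varsigma}/2$ receive no weight, so $T_h(\theta_0)$ does not depend on their errors. Their contribution to the untrimmed score used by XHL is conditionally normal, with standard deviation of order $n^{-1/2-17\varsigma/26}$. This is of larger order than the stated remainder $n^{2\varsigma}h^4$.
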